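# SHARP CONVERGENCE RATES FOR FUNCTIONAL GENERALIZED SLICED INVERSE REGRESSION UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

We determine the minimax rate for estimating the operator behind functional generalized sliced inverse regression when the two kernels are only required to have moments of given orders. The results cover every degree of smoothness, polynomial eigenvalue decay, and curves that are reconstructed with error. There are two answers. For a general relation between predictor and response, we obtain the sharp form of the convergence theorem of Li and Song (2017), including the exact moment threshold at which their rate becomes attainable. When the regression between the two reproducing kernel Hilbert spaces is correctly specified, the minimax rate can be polynomially faster. A new trimmed estimator attains it. In a range of moments, no spectral regularization of the usual estimator does so, however it is tuned.

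*MSC2020 subject classifications.* 62B05, 62C20, 62G08, 62R10.

*Key words and phrases.* Convergence rate, minimax lower bound, regression operator, sufficient dimension reduction, trimming, unbounded kernel.

## 1. Introduction.

A regression on curves usually has to be reduced to a few summaries before it can be plotted or modeled. Sufficient dimension reduction looks for summaries that lose nothing about the response, that is, for functions $f_1,\dots,f_d$ with

$$Y\perp\!\!\!\perp X\mid f_1(X),\dots,f_d(X).$$

Linear summaries were studied by Li (1991) for vectors and by Ferré and Yao (2003) for curves. Lee, Li and Chiaromonte (2013) allowed nonlinear summaries and introduced generalized sliced inverse regression (GSIR). Li and Song (2017) developed its functional version, f-GSIR. It embeds the curves through kernels $\kappa_X$ and $\kappa_Y$ and estimates the eigenfunctions of $M=\Sigma_{XX}^\dagger\Sigma_{XY}\Sigma_{YX}\Sigma_{XX}^\dagger$.

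The main asymptotic result of that paper, Theorem 5, assumes that $E\kappa_X(X,X)$ and $E\kappa_Y(Y,Y)$ are finite and that $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$, with $S$ bounded and $0<\beta\le1$. It bounds the error of the Tychonoff-regularized estimator of $M$ by

$$O_P(\varepsilon_n^\beta+\varepsilon_n^{-1}n^{-1/2}).\tag{1}$$

The best choice of $\varepsilon_n$ gives $n^{-\beta/(2+2\beta)}$, which is never faster than $n^{-1/4}$.

The sharpest GSIR rate we know of is due to Choi, Tang and Li (2026), who build on Sang and Li (2022). They assume bounded kernels, dense function spaces, and eigenvalues of $\Sigma_{XX}$ of order $j^{-1/s}$. For $\beta\le1$ they obtain

$$n^{-\beta/(2\beta+1+s)}+n^{-\beta/2},\tag{2}$$

with no further gain for $\beta>1$. The first term of (2) is known to be optimal, for all $\beta>0$, in kernel regression with a bounded kernel and light-tailed noise [Blanchard and Mücke (2018), Meunier et al. (2024)]. Mollenhauer, Mücke and Sullivan (2022) treat sub-Gaussian predictors. Mollenhauer et al. (2025) allow heavy-tailed noise with bounded conditional moments, and leave unbounded kernels for future work.

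These results do not settle the problem in the setting of (1), where the kernels are restricted only through moments. We settle it here. Suppose that $\kappa_X(X,X)\in L_p$ and $\kappa_Y(Y,Y)\in L_q$, where $1<p\le\infty$ and $1\le q\le\infty$. Let a prime denote the conjugate exponent, and put

$$\bar q=p\wedge q,\qquad \nu(r)=p'/r+s(1-p'/r)_+ .\tag{3}$$

For fully observed curves and every $\beta>0$, we show that the minimax rate is

$$\begin{cases}n^{-\beta/\{2\beta+1+\nu(\bar q)\}},&1/p+1/\bar q\le1,\\[2pt] n^{-\frac{\beta}{1+\beta}\left(1-\frac1{2p}-\frac1{2\bar q}\right)},&1/p+1/\bar q>1.\end{cases}\tag{4}$$

If the regression is correctly specified, as it is under the denseness assumption of the two GSIR papers above, the minimax rate becomes

$$n^{-\beta/\{2\beta+1+\nu(q)\}}+n^{-(\beta\wedge1)/p'}.\tag{5}$$

In both cases we also find the exact cost of reconstructing the curves with error. For bounded kernels and fully observed curves, (4) and (5) reduce to the known regression rate. Our contribution is the joint dependence on the two moments and on the reconstruction error, and the gap between the two answers.

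The estimator that attains (5) takes principal components from the whole sample but fits the regression on a trimmed sample. Shrinking or filtering large covariates is an established device in finite-dimensional regression [Fan, Wang and Zhu (2021), Pensia, Jog and Loh (2020)]. Our rule ties the amount of trimming to the spectral threshold, so it needs no further tuning parameter.

Section 2 states the assumptions and Section 3 defines the estimators. Section 4 contains the upper bounds, the lower bounds and a tuning rule. Section 5 concludes. All proofs are in the Appendix.

## 2. The f-GSIR operator.

Let $X$ and $Y$ be random elements of separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. Let $\kappa_X,\kappa_Y$ be continuous positive definite kernels on these spaces, with reproducing kernel Hilbert spaces $\mathfrak M_X,\mathfrak M_Y$. The main examples are the nested kernels of Li and Song (2017), which are functions of the first-level inner products.

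In practice the curves are replaced by reconstructions $\tilde X,\tilde Y$. We take $n$ i.i.d. copies of $(X,Y,\tilde X,\tilde Y)$ and observe only the pairs $(\tilde X_i,\tilde Y_i)$. With $\mu_X=E\kappa_X(\cdot,X)$, let

$$\phi=\kappa_X(\cdot,X)-\mu_X,\qquad \tilde\phi=\kappa_X(\cdot,\tilde X)-\mu_X,$$

and define $\psi,\tilde\psi$ in the same way from $Y,\tilde Y$. Writing $(f\otimes g)h=\langle g,h\rangle f$, we have $\Sigma_{XX}=E(\phi\otimes\phi)$ and $\Sigma_{XY}=E(\phi\otimes\psi)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_{XX}$. For operators, $\|\cdot\|$ is the operator norm. For real random variables, $\|\cdot\|_r$ is the $L_r$ norm.

Fix $p\in(1,\infty]$, $q\in[1,\infty]$, $\beta>0$, $s\in(0,1]$, $L\ge1$ and a sequence $\delta_n\in[0,1]$ tending to zero.

**ASSUMPTION 1.** $\|\kappa_X(X,X)\|_p$, $\|\kappa_X(\tilde X,\tilde X)\|_p$ and $\|\kappa_Y(Y,Y)\|_q$ are at most $L$.

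A finite $p$ can arise even for Gaussian curves. If $\kappa_X(x,x')=\exp(\gamma\langle x,x'\rangle)$ and $X$ is centered Gaussian with largest principal variance $a$, then $\kappa_X(X,X)\in L_p$ exactly when $2p\gamma a<1$.

**ASSUMPTION 2.** $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$ for some $S:\mathfrak M_Y\to\mathfrak M_X$ with $\|S\|\le L$.

The regression operator is then $R=\Sigma_{XX}^\dagger\Sigma_{XY}=\Sigma_{XX}^\beta S$, and $M=RR^*$. The residual $U=\psi-R^*\phi$ satisfies $EU=0$ and $E(\phi\otimes U)=0$.

**ASSUMPTION 3.** $\sum_j\min(1,\lambda_j/x)\le Lx^{-s}$ for $0<x\le1$.

For $s=1$ this follows from Assumption 1 and is no restriction. For $s<1$ it holds, with a suitable $L$, if $\lambda_j=O(j^{-1/s})$.

**ASSUMPTION 4.** $E\|\tilde\phi-\phi\|^2\le\delta_n^2$ and $E\|\tilde\psi-\psi\|^2\le\delta_n^2$.

Fully observed curves have $\delta_n=0$. For the kernel $\exp(-\gamma\|x-x'\|^2)$ we have $\|\tilde\phi-\phi\|^2\le2\gamma\|\tilde X-X\|^2$, so $\delta_n$ is controlled by the mean squared error of the smoother.

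**ASSUMPTION 5.** The regression is correctly specified: $E(U\mid X,\tilde X)=0$.

This holds if $\tilde X\perp\!\!\!\perp Y\mid X$ and $\mathfrak M_X$ is dense in $L_2(P_X)$ modulo constants. Indeed, for each $g\in\mathfrak M_Y$ the variable $E(\langle g,U\rangle\mid X)$ is centered and uncorrelated with every member of $\mathfrak M_X$, so it vanishes.

Let $\mathcal P_1$ be the class of distributions satisfying Assumptions 1–4. Let $\mathcal P_2\subseteq\mathcal P_1$ consist of those that also satisfy Assumption 5. All $O_P$ statements in our lemmas and theorems are uniform over the class concerned.

The following example shows that the orders of the moments must enter the rate: first moments alone do not imply (1).

**EXAMPLE 1.** Let both kernels be $\langle\cdot,\cdot\rangle^2$, and let $P(T>x)=x^{-5/4}$ for $x\ge1$. For unit vectors $e,e'$, put $X=T^{1/4}e$ and $Y=1(T>2)e'$. Then $E\kappa_X(X,X)=ET<\infty$. All the operators have rank one, so the smoothness condition holds with $\beta=1$.

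The Tychonoff estimator reduces to the scalar $\hat c^2/(\hat v+\varepsilon_n)^2$. Here $\hat v$ is the sample variance of $T^{1/2}$, and $\hat c$ is its sample covariance with $1(T>2)$. The population values $c,v$ are positive, $\hat c-c=O_P(n^{-1/2})$, and $n^{1/5}(\hat v-v)$ has a nondegenerate stable limit. With $\varepsilon_n=n^{-1/4}$, the error is therefore of exact order $n^{-1/5}$, whereas (1) would give $n^{-1/4}$.

## 3. Estimation.

For a nonempty set $\mathcal I\subseteq\{1,\dots,n\}$, let $\bar\phi_{\mathcal I}$ be the average of the $\tilde\phi_i$ over $\mathcal I$, and put

$$z_i=\tilde\phi_i-\bar\phi_{\mathcal I},\qquad \hat\Sigma^{\mathcal I}_{XX}=\frac1n\sum_{i\in\mathcal I}z_i\otimes z_i,\qquad \hat\Sigma^{\mathcal I}_{XY}=\frac1n\sum_{i\in\mathcal I}z_i\otimes\tilde\psi_i .$$

These quantities do not depend on $\mu_X$ or $\mu_Y$. We drop $\mathcal I$ from the notation when it is the whole sample.

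For $0<\varepsilon\le1$, let $\Pi=\Pi_\varepsilon$ project onto the eigenfunctions of $\hat\Sigma_{XX}$ with eigenvalues above $\varepsilon$. The Tychonoff and spectral cut-off estimators of $R$ are

$$\hat R_0=(\hat\Sigma_{XX}+\varepsilon I)^{-1}\hat\Sigma_{XY},\qquad \hat R_1=(\Pi\hat\Sigma_{XX}\Pi)^\dagger\hat\Sigma_{XY}.$$

To define the trimmed estimator, let $d_i=\|\tilde\phi_i-\bar\phi\|^2$, the $i$th diagonal entry of the centered Gram matrix. Set

$$\tau=\min\Big\{x\ge\varepsilon:\ \frac1n\sum_{i=1}^nd_i1(d_i>x)\le\frac\varepsilon4\Big\},\qquad\mathcal I=\{i:d_i\le\tau\},\tag{6}$$

and let

$$\hat R_2=(\Pi\hat\Sigma^{\mathcal I}_{XX}\Pi)^\dagger\hat\Sigma^{\mathcal I}_{XY}.$$

Thus the largest observations are discarded for as long as their removal cannot disturb the spectrum at the level $\varepsilon$. The projection $\Pi$ still uses all the observations, because Assumption 2 refers to the untrimmed covariance operator.

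We write $\hat M_k=\hat R_k\hat R_k^*$ for $k=0,1,2$, so that $\hat M_0$ is the original f-GSIR estimator.

The computation needs only Gram matrices. Let $F$ be the matrix of retained kernel principal component scores of the subjects in $\mathcal I$, centered over $\mathcal I$. Let $K_Y$ be the Gram matrix of their responses. In the basis of retained eigenfunctions, $\hat M_2$ has matrix $(F^{\mathsf T}F)^{-1}F^{\mathsf T}K_YF(F^{\mathsf T}F)^{-1}$.

## 4. Asymptotic analysis.

### 4.1. *Convergence rate in the general case.*

We begin with the sample covariance operator. The second part of the next lemma adapts the symmetrization argument of Rudelson (1999). Matching the Schatten exponent to the available moment avoids a logarithmic factor.

**LEMMA 1.** *Over $\mathcal P_1$,*
$$\Delta_n:=\|\hat\Sigma_{XX}-\Sigma_{XX}\|=O_P(n^{-1/2}+n^{-1/p'}+\delta_n).$$
*Moreover, for each finite $p_0\in(1,p]$ there is a nonnegative $K_n=O_P(n^{-1/p_0'}+\delta_n^2)$ such that $\Sigma_{XX}\le4\hat\Sigma_{XX}+K_nI$.*

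These two bounds control the bias at all thresholds simultaneously.

**LEMMA 2.** *Let $b_n=n^{-\beta/(2\beta+1)}+n^{-(\beta\wedge1)/p'}+\delta_n^{2\beta/(2\beta+1)}$. Over $\mathcal P_1$, there are a constant $C$ and variables $B_n=O_P(b_n)$ such that*
$$\|(I-\Pi_\varepsilon)\Sigma_{XX}^\beta\|\le C\varepsilon^\beta+B_n\qquad\text{for all }0<\varepsilon\le1.$$
*If $\beta\le1$, the same bound holds with $\varepsilon(\hat\Sigma_{XX}+\varepsilon I)^{-1}$ in place of $I-\Pi_\varepsilon$.*

With $\bar q$ and $\nu$ as in (3), define

$$\bar\nu=\nu(\bar q)\wedge1,\qquad\zeta=\min\Big\{\frac12,\ 1-\frac1{2p}-\frac1{2\bar q}\Big\}.$$

**THEOREM 1.** *Suppose that*
$$r_n=\varepsilon_n^\beta+n^{-\zeta}\varepsilon_n^{-(1+\bar\nu)/2}+\delta_n\varepsilon_n^{-1}\to0 .$$

1. *Over $\mathcal P_1$, $\|\hat M_1-M\|=O_P(r_n)$.*
2. *If also $\|S\|_{\rm HS}\le L$, the same rate holds in trace norm, and hence in Hilbert–Schmidt norm.*

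*When $\beta\le1$, both statements hold for $\hat M_0$ as well.*

For $p=q=2$ and $\delta_n=0$ this is (1). If $1/p+1/\bar q<1$ and $s<1$, the factor $\varepsilon_n^{-1}$ in (1) is replaced by a smaller power, for the same estimator.

### 4.2. *Convergence rate under correct specification.*

Assumption 5 helps in three ways. The conditional variance of $U$ is controlled by $\kappa_Y$ alone, so $q$ replaces $\bar q$. Observations can be discarded according to their predictors without biasing the regression. Finally, the reconstruction error of the predictor is uncorrelated with $U$.

**THEOREM 2.** *Suppose that*
$$r_n=\varepsilon_n^\beta+n^{-1/2}\varepsilon_n^{-\{1+\nu(q)\}/2}+n^{-(\beta\wedge1)/p'}+\delta_n\varepsilon_n^{-1/2}\to0 .$$

1. *Over $\mathcal P_2$, $\|\hat M_2-M\|=O_P(r_n)$.*
2. *If also $\|S\|_{\rm HS}\le L$, the same rate holds in trace norm.*

Balancing the terms in the two theorems leads to

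$$\begin{aligned}\rho_{1n}&=n^{-2\zeta\beta/(2\beta+1+\bar\nu)}+\delta_n^{\beta/(1+\beta)},\\ \rho_{2n}&=n^{-\beta/\{2\beta+1+\nu(q)\}}+n^{-(\beta\wedge1)/p'}+\delta_n^{2\beta/(2\beta+1)}.\end{aligned}\tag{7}$$

For $\delta_n=0$ these are (4) and (5).

**COROLLARY 1.** *Use the thresholds*
$$\varepsilon_{1n}=n^{-2\zeta/(2\beta+1+\bar\nu)}\vee\delta_n^{1/(1+\beta)},\qquad\varepsilon_{2n}=n^{-1/\{2\beta+1+\nu(q)\}}\vee\delta_n^{2/(2\beta+1)}$$
*in $\hat M_1$ and $\hat M_2$, respectively. Then $\|\hat M_k-M\|=O_P(\rho_{kn})$ over $\mathcal P_k$, for $k=1,2$. The same rate holds for the eigenprojection of any simple eigenvalue of $M$ at distance at least $1/L$ from the rest of the spectrum.*

Taking $p=2$, $q=\infty$ and $\beta\le1$ in (5) gives exactly (2). So the rate of Choi, Tang and Li (2026) needs only a second moment of $\kappa_X(X,X)$. With $q=\infty$, (5) is strictly faster than their rate when $p\ge2$ and $\beta>1$, and also when $p>2$ and $\beta<(1-s)/2$.

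For partially observed curves, Theorem 6 and Corollary 4 of Li and Song (2017) lead to the term $\delta_n^{\beta/(1+\beta)}$. Under Assumption 5 this improves to $\delta_n^{2\beta/(2\beta+1)}$, for bounded kernels as well. At $\beta=1$ the change is from $\delta_n^{1/2}$ to $\delta_n^{2/3}$.

### 4.3. *Optimality.*

Neither rate in (7) can be improved, even for linear kernels and a single sufficient predictor.

**THEOREM 3.** *Let $\mathcal H_X$ be infinite dimensional, let $\mathcal H_Y\ne\{0\}$, and let both kernels be the first-level inner products. If $L$ exceeds a constant depending only on $\beta$, there is $c>0$ such that, for $k=1,2$ and all large $n$,*
$$\inf_{\check M}\ \sup_{P\in\mathcal P_k,\ \operatorname{rank}M=1}P\big(\|\check M-M\|\ge c\rho_{kn}\big)\ge\frac17,$$
*where the infimum is over all estimators. The same bound holds for estimating the projection onto the range of $M$.*

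Consequently, for fully observed curves, the rate $n^{-\beta/(2+2\beta)}$ can be guaranteed under Assumptions 1–3 if and only if $1/p+1/\bar q\le1$. A faster rate can be guaranteed if and only if this inequality is strict and $s<1$. Table 1 gives some values.

TABLE 1. *The exponent $a$ in the minimax rate $n^{-a}$, for $\beta=1$, $s=1/2$ and $\delta_n=0$*

| $(p,q)$ | $(\infty,\infty)$ | $(4,4)$ | $(2,\infty)$ | $(2,2)$ | $(3/2,\infty)$ | $(2,1)$ |
|---|---|---|---|---|---|---|
| $\mathcal P_1$ | 2/7 | 3/11 | 1/4 | 1/4 | 1/6 | 1/8 |
| $\mathcal P_2$ | 2/7 | 3/11 | 2/7 | 1/4 | 2/7 | 1/5 |

A better regularization of $\hat\Sigma_{XX}^\dagger$ cannot take the place of trimming. Consider
$$\hat M_g=g(\hat\Sigma_{XX})\hat\Sigma_{XY}\hat\Sigma_{XY}^*g(\hat\Sigma_{XX}),\qquad 0\le xg(x)\le1 .$$
This family contains $\hat M_0$ and $\hat M_1$ for every $\varepsilon$.

**THEOREM 4.** *In the setting of Theorem 3, let $\delta_n=0$, $1/p+1/q>1$ and $2\beta+1+\nu(q)>p'$. Then, for all large $n$,*
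$$\sup_{P\in\mathcal P_2}P\Big(\inf_g\|\hat M_g-M\|\ge\tfrac12\,n^{-\frac\beta{1+\beta}\left(1-\frac1{2p}-\frac1{2q}\right)}\Big)\ge\frac16 .$$
*If $\beta\le1$ or $q\le p$, this error exceeds $\rho_{2n}$ by a positive power of $n$.*

The infimum is inside the probability, so $g$ may depend on the data and on the true distribution. In the last column of Table 1, every such estimator has worst-case error at least of order $n^{-1/8}$ over $\mathcal P_2$, while the trimmed estimator achieves $n^{-1/5}$.

### 4.4. *Tuning the threshold.*

The threshold of the trimmed estimator can be chosen without knowing $p$, $s$, $\beta$ or $L$. We use the comparison method of Goldenshluger and Lepski (2011).

For $x\in\mathbb R^n$, write $|x|_r=(n^{-1}\sum_i|x_i|^r)^{1/r}$ and $|x|_\infty=\max_i|x_i|$. Define the leverages

$$\ell_i(\varepsilon)=\langle z_i,(\Pi\hat\Sigma^{\mathcal I}_{XX}\Pi)^\dagger z_i\rangle\,1(i\in\mathcal I).\tag{8}$$

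For $\varepsilon$ and $\varepsilon'$ in the grid $\{2^{-j}:0\le j\le\log_2n\}$, let

$$\begin{aligned}\operatorname{pen}(\varepsilon)&=(\log n)\,\varepsilon^{-1/2}\big\{(|\ell(\varepsilon)|_{q'}/n)^{1/2}+\delta_n\big\},\\ G(\varepsilon)&=\max_{\varepsilon'\le\varepsilon}\big\{\|\hat R_2(\varepsilon)-\hat R_2(\varepsilon')\|-\operatorname{pen}(\varepsilon)-\operatorname{pen}(\varepsilon')\big\}_+ .\end{aligned}$$

Let $\hat\varepsilon$ minimize $G+\operatorname{pen}$ over the grid.

**THEOREM 5.** *If $\rho_{2n}\log n\to0$, then $\|\hat M_2(\hat\varepsilon)-M\|=O_P(\rho_{2n}\log n)$ over $\mathcal P_2$.*

## 5. Conclusions.

The accuracy of f-GSIR depends on the moments of the two kernels jointly. In the general case, eigenvalue decay improves the rate only when $1/p+1/(p\wedge q)<1$. Correct specification lowers the cost of heavy tails and of reconstruction error, and spectral regularization alone cannot always realize this gain.

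The upper bounds hold for all continuous kernels. The lower bounds are worst-case statements proved for linear kernels, so a particular kernel or a particular measurement schedule may permit a faster rate. We have not determined whether the logarithm in Theorem 5 can be removed, nor the corresponding rates for the functional sliced average variance estimator.

## APPENDIX: PROOFS

We abbreviate $\Sigma_{XX},\hat\Sigma_{XX},\varepsilon_n,\delta_n$ to $\Sigma,\hat\Sigma,\varepsilon,\delta$. Constants $C$ depend only on the fixed parameters. The letter $\xi$, with or without a subscript, denotes a symmetric random sign. Distinct signs are independent.

By Assumptions 1 and 2, $\|\Sigma\|\le L$ and $\|R\|\le L^{1+\beta}$. The variables $\|\phi\|^2$, $\|\psi\|^2$ and $\|U\|^2$ have norm at most $C$ in $L_p$, $L_q$ and $L_{\bar q}$, respectively. By Assumption 4, $E\|\bar\phi\|^2\le2L/n+2\delta^2$, and

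$$\tilde\psi_i=R^*\tilde\phi_i+U_i+N_i,\qquad E\|N_i\|^2\le C\delta^2,\tag{9}$$

where $N_i=\tilde\psi_i-\psi_i-R^*(\tilde\phi_i-\phi_i)$.

For i.i.d. elements $W_i$ of a Hilbert space and $1\le r\le2$, symmetrization gives

$$E\Big\|\frac1n\sum_i(W_i-EW_i)\Big\|\le\frac2nE\Big(\sum_i\|W_i\|^2\Big)^{1/2}\le2n^{1/r-1}(E\|W_1\|^r)^{1/r}.\tag{10}$$

If $\mathcal D=\hat R-R$, then $\hat R\hat R^*-M=\mathcal DR^*+R\mathcal D^*+\mathcal D\mathcal D^*$. It therefore suffices to bound $\mathcal D$, in operator norm for part 1 of Theorems 1 and 2 and in Hilbert–Schmidt norm for part 2.

**PROOF OF LEMMA 1.** Let $\Sigma_n=n^{-1}\sum_i\phi_i\otimes\phi_i$. By (10) with $r=p\wedge2$,
$$E\|\Sigma_n-\Sigma\|_{\rm HS}\le C(n^{-1/2}+n^{-1/p'}).$$
Since $\hat\Sigma=n^{-1}\sum_i\tilde\phi_i\otimes\tilde\phi_i-\bar\phi\otimes\bar\phi$, the Cauchy–Schwarz inequality gives $E\|\hat\Sigma-\Sigma_n\|\le C(\delta+n^{-1})$. This proves the first claim.

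For the second claim we may assume $p=p_0<\infty$. We use the noncommutative Khintchine inequality [Lust-Piquard (1986)]: for symmetric matrices $A_i$ and $2\le r<\infty$,
$$E\Big\|\sum_i\xi_iA_i\Big\|_{S_r}\le C_r\Big\|\Big(\sum_iA_i^2\Big)^{1/2}\Big\|_{S_r}.$$
Here $\|\cdot\|_{S_r}$ is the Schatten norm, and $C_r$ depends only on $r$.

Let $\eta=an^{-1/p'}$ with $a\ge1$. Put $W_i=(\Sigma+\eta I)^{-1/2}\phi_i$, $A_i=W_i\otimes W_i$ and $\Gamma=n^{-1}\sum_iA_i$. Then $\|E\Gamma\|\le1$ and $x:=E\|\Gamma-E\Gamma\|<\infty$.

Define $Tf=(\langle W_i,f\rangle)_{i\le n}$ and $\Lambda=\operatorname{diag}(\|W_i\|)$. Since $\sum_iA_i^2=T^*\Lambda^2T$,
$$\Big\|\Big(\sum_iA_i^2\Big)^{1/2}\Big\|_{S_{2p}}=\|\Lambda T\|_{S_{2p}}\le\Big(\sum_i\|W_i\|^{2p}\Big)^{1/(2p)}(n\|\Gamma\|)^{1/2}.$$
Symmetrize, apply the Khintchine inequality conditionally on the $W_i$, and use the Cauchy–Schwarz and Jensen inequalities. This yields
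$$x\le Cn^{-1}(n^{1/p}/\eta)^{1/2}\{n(1+x)\}^{1/2}=Ca^{-1/2}(1+x)^{1/2}.$$
Hence $x\le Ca^{-1/2}$. With probability at least $1-Ca^{-1/2}$ we have $\|\Gamma-E\Gamma\|\le1/2$, and on that event $\Sigma\le2\Sigma_n+\eta I$. Finally,
$$\Sigma_n\le2\hat\Sigma+2\Big(\|\bar\phi\|^2+\frac1n\sum_i\|\tilde\phi_i-\phi_i\|^2\Big)I,$$
and the expression in parentheses is $O_P(n^{-1}+\delta^2)$. The claim follows by taking $K_n$ to be the smallest nonnegative number for which $\Sigma\le4\hat\Sigma+K_nI$. ∎

From now on we take $p_0=p$ if $p<\infty$. If $p=\infty$, we define $p_0$ by $p_0'=1+\min(s,2\beta)$.

**PROOF OF LEMMA 2.** Both $I-\Pi$ and $\varepsilon(\hat\Sigma+\varepsilon I)^{-1}$ are self-adjoint, and both map the unit ball into $\{g:\|g\|\le1,\ \|\hat\Sigma g\|\le\varepsilon\}$. For such $g$, Hölder's inequality in the eigenbasis of $\Sigma$ gives
$$\begin{aligned}\|\Sigma^\beta g\|&\le\langle g,\Sigma g\rangle^\beta\le(4\varepsilon+K_n)^\beta&&\text{if }\beta\le1/2,\\ \|\Sigma^\beta g\|&\le\|\Sigma g\|^\beta\le(\varepsilon+\Delta_n)^\beta&&\text{if }\beta\le1.\end{aligned}$$
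For $\beta>1$, write $\Sigma^\beta=\hat\Sigma\Sigma^{\beta-1}+(\Sigma-\hat\Sigma)\Sigma^{\beta-1}$ to get
$$\|(I-\Pi)\Sigma^\beta\|\le\varepsilon\|(I-\Pi)\Sigma^{\beta-1}\|+L^{\beta-1}\Delta_n .$$
By induction, the left side is at most $(\varepsilon+\Delta_n)^\beta+C\Delta_n$.

It remains to apply Lemma 1. If $\beta\le1/2$, then $K_n^\beta=O_P(n^{-\beta/p_0'}+\delta^{2\beta})=O_P(b_n)$. If $\beta>1/2$, then $\beta\wedge1\ge2\beta/(2\beta+1)$, so $\Delta_n^\beta+\Delta_n=O_P(b_n)$. ∎

**PROOF OF THEOREM 1.** Let $\theta=p'/\bar q$. If $\theta\le1$, then $\zeta=1/2$ and $1+\bar\nu\ge1+p'/p=p'$. If $\theta>1$, then $\bar\nu=1$ and $\zeta<1/2$. In both cases,

$$\zeta\le\frac{2\zeta}{1+\bar\nu}\le\frac1{p'}.\tag{11}$$

It follows that $b_n\le C\rho_{1n}\le Cr_n$. We may assume $r_n\le1$.

Let $H$ be $(\Pi\hat\Sigma\Pi)^\dagger$ or $(\hat\Sigma+\varepsilon I)^{-1}$, according to the estimator. In either case $\|H\|\le1/\varepsilon$ and $\|H\hat\Sigma H\|\le1/\varepsilon$. By (9),
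$$\hat R-R=(H\hat\Sigma-I)\Sigma^\beta S+HW+HW',$$
where $W=n^{-1}\sum_i\phi_i\otimes U_i$ and
$$W'=\frac1n\sum_i(\tilde\phi_i-\phi_i)\otimes U_i-\bar\phi\otimes\frac1n\sum_iU_i+\frac1n\sum_i(\tilde\phi_i-\bar\phi)\otimes N_i .$$

By Lemma 2, the first term of $\hat R-R$ is $O_P(r_n)$ in operator norm, and also in Hilbert–Schmidt norm if $\|S\|_{\rm HS}\le L$. The Cauchy–Schwarz inequality gives $\|W'\|_{\rm HS}=O_P(\delta+n^{-1})$. Since $(n\varepsilon)^{-1}\le r_n^2$, we get $\|HW'\|_{\rm HS}=O_P(r_n)$. It remains to bound $HW$, and we recall that $EW=0$.

Suppose $\theta>1$. Then $1/r=1/(2p)+1/(2\bar q)$ defines $r\in(1,2)$, and $\|\phi\|\|U\|$ is bounded in $L_r$. By (10), $\|HW\|_{\rm HS}=O_P(n^{-\zeta}/\varepsilon)$, as required.

Suppose $\theta\le1$. From $r_n\le1$ we get $\varepsilon\ge n^{-1/(1+\bar\nu)}\ge n^{-1/p_0'}$ and $\varepsilon\ge\delta$. Hence $K_n=O_P(\varepsilon)$, and
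$$\|H(\Sigma+\varepsilon I)^{1/2}\|^2\le4/\varepsilon+(K_n+\varepsilon)/\varepsilon^2=O_P(1/\varepsilon).$$
Let $\ell=\|(\Sigma+\varepsilon I)^{-1/2}\phi\|^2$. Assumptions 3 and 1 give $\|\ell\|_1\le L\varepsilon^{-s}$ and $\|\ell\|_p\le C/\varepsilon$. Because $1/\bar q'=(1-\theta)+\theta/p$, Hölder's inequality yields
$$E\|(\Sigma+\varepsilon I)^{-1/2}W\|_{\rm HS}^2=\frac{E(\ell\|U\|^2)}n\le\frac Cn\|\ell\|_1^{1-\theta}\|\ell\|_p^\theta\le\frac{C\varepsilon^{-\bar\nu}}n .$$
Thus $\|HW\|_{\rm HS}=O_P(n^{-1/2}\varepsilon^{-(1+\bar\nu)/2})$. ∎

**PROOF OF THEOREM 2.** We may assume $r_n\le1$, so that $\delta^2\le\varepsilon$. Note also that $b_n\le Cr_n$. Let $A=\hat\Sigma_{XX}^{\mathcal I}$ and $H=(\Pi A\Pi)^\dagger$.

*Step 1: the effect of trimming.* Every discarded $d_i$ exceeds $\varepsilon$, so by (6) at most $n/4$ observations are discarded. From
$$|\mathcal I|(\bar\phi_{\mathcal I}-\bar\phi)=-\sum_{i\notin\mathcal I}(\tilde\phi_i-\bar\phi)$$
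and the Cauchy–Schwarz inequality, $\|\bar\phi_{\mathcal I}-\bar\phi\|^2\le\varepsilon/9$. Moreover,
$$\hat\Sigma-A=\frac1n\sum_{i\notin\mathcal I}(\tilde\phi_i-\bar\phi)^{\otimes2}+\frac{|\mathcal I|}n(\bar\phi_{\mathcal I}-\bar\phi)^{\otimes2},$$
which has norm at most $\varepsilon/4+\varepsilon/9<\varepsilon/2$. Hence $\Pi A\Pi\ge(\varepsilon/2)\Pi$. It follows that

$$\|H\|\le2/\varepsilon,\qquad HA\Pi=\Pi,\qquad HAH=H,\qquad\ell_i\le4d_i/\varepsilon+1.\tag{12}$$

*Step 2: decomposition of the error.* By (9) and (12),

$$\hat R_2-R=(HA-I)(I-\Pi)\Sigma^\beta S+T_N+T_U,\tag{13}$$

where $T_N=n^{-1}\sum_{i\in\mathcal I}Hz_i\otimes N_i$ and $T_U=n^{-1}\sum_{i\in\mathcal I}Hz_i\otimes U_i$.

The operator $HA(I-\Pi)=H(A-\hat\Sigma)(I-\Pi)$ has norm at most one. So the first term of (13) is bounded by $2(C\varepsilon^\beta+B_n)$ times the corresponding norm of $S$.

The map $T:c\mapsto n^{-1/2}\sum_{i\in\mathcal I}c_iHz_i$ satisfies $TT^*=HAH=H$. Therefore

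$$\|T_N\|_{\rm HS}^2\le\frac2{n\varepsilon}\sum_{i=1}^n\|N_i\|^2=O_P(\delta^2/\varepsilon).\tag{14}$$

Let $\mathcal X$ be the $\sigma$-field generated by all the pairs $(X_i,\tilde X_i)$. Then $\mathcal I$, $H$ and the $z_i$ are $\mathcal X$-measurable. By Assumption 5, the $U_i$ are independent and centered given $\mathcal X$, and
$$\sigma_i^2:=E(\|U_i\|^2\mid\mathcal X)\le E(\|\psi_i\|^2\mid\mathcal X).$$
Thus $|\sigma^2|_q=O_P(1)$, and

$$E(\|T_U\|_{\rm HS}^2\mid\mathcal X)=\frac1{n^2}\sum_{i\in\mathcal I}\|Hz_i\|^2\sigma_i^2\le\frac2{n\varepsilon}|\ell|_{q'}|\sigma^2|_q .\tag{15}$$

The theorem will follow from

$$|\ell|_{q'}=O_P(\varepsilon^{-\nu(q)}).\tag{16}$$

*Step 3: the leverages.* First, $|\ell|_1=\operatorname{tr}(HA)=\operatorname{rank}\Pi$. Let $J=\#\{j:\lambda_j>\varepsilon\}$, and let $Q$ project onto the orthogonal complement of the first $J$ eigenfunctions of $\Sigma$. The space $\operatorname{ran}\Pi\cap\operatorname{ran}Q$ has dimension at least $\operatorname{rank}\Pi-J$, and $\langle g,\hat\Sigma g\rangle\ge\varepsilon\|g\|^2$ on it. Hence $\operatorname{rank}\Pi\le J+\varepsilon^{-1}\operatorname{tr}(Q\hat\Sigma Q)$, and
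$$E|\ell|_1\le J+\frac2\varepsilon\Big(\sum_{j>J}\lambda_j+\delta^2\Big)\le C\varepsilon^{-s}.$$

Second, $|d|_p=O_P(1)$ by Assumption 1, so (12) gives $|\ell|_p=O_P(1/\varepsilon)$.

Let $\theta=p'/q$. If $\theta\le1$, then $|\ell|_{q'}\le|\ell|_1^{1-\theta}|\ell|_p^\theta$, which gives (16).

If $\theta>1$, then $p<q'$, and in particular $p<\infty$. Since $n^{-1}\sum_id_i1(d_i>x)\le|d|_p^px^{1-p}$, definition (6) gives
$$\tau\le\varepsilon\vee(4|d|_p^p/\varepsilon)^{1/(p-1)}.$$
By (8) and (12), $|\ell|_\infty\le4\tau/\varepsilon+1=O_P(\varepsilon^{-p'})$. Now $|\ell|_{q'}\le|\ell|_p^{p/q'}|\ell|_\infty^{1-p/q'}$, and $p/q'+p'(1-p/q')=\theta=\nu(q)$. This gives (16) again. ∎

**PROOF OF COROLLARY 1.** The first claim follows by substitution. For the second, suppose the eigenvalue is at distance at least $\gamma$ from the rest of the spectrum, and that $\|\hat M_k-M\|\le\gamma/4$. Integrating the resolvent identity over the circle of radius $\gamma/2$ around the eigenvalue bounds the difference of the projections by $4\|\hat M_k-M\|/\gamma$. ∎

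For the lower bounds, identify $\mathfrak M_X$ with $\mathcal H_X$ and choose orthonormal vectors $e_0,e_1,\dots$. The response will be a real multiple of a fixed unit vector, and we treat it as a scalar. Then $R$ is a vector $f$, $M=f\otimes f$, and Assumption 2 reads $\|\Sigma^{-\beta}f\|\le L$. Unless stated otherwise, $(\tilde X,\tilde Y)=(X,Y)$.

The next lemma shows that a heavy-tailed residual can be placed either in the response or in the predictor. This is why $p\wedge q$ appears in (4).

**LEMMA 3.** *Let $0<t\le1/2$ and $1\le m\le t^{-s}$. Let $(Z,V)$ be a centered random element of $\operatorname{span}(e_1,\dots,e_m)\times\mathbb R$, independent of $\xi_0$. Suppose that*
$$\operatorname{cov}(Z)=tI_m,\qquad E(VZ)=tv,\qquad0<\|v\|\le t^\beta,\qquad\big\|\,\|Z\|\,\big\|_{2p}\le2 .$$
*Then Assumptions 1–3 hold, with $L$ depending only on $\beta$, in each of the following models.*

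1. *$\|V\|_{2q}\le3$, $X=\xi_0e_0+Z$ and $Y=\xi_0+V$. Here $f=e_0+v$, and Assumption 5 holds if $E(V\mid Z)=\langle v,Z\rangle$.*
2. *$\|V\|_{2p}\le3$, $X=(\xi_0-V)e_0+Z$ and $Y=\xi_0$. Here $f=c_0(e_0+v)$, where $c_0^{-1}=1+EV^2-t\|v\|^2\in[1,10]$.*

**PROOF.** Assumption 1 is immediate. In both models $\Sigma$ has rank $m+1$, and by interlacing at most one eigenvalue exceeds $t$. So the sum in Assumption 3 is at most $1+m(t/x)^s\le2x^{-s}$. In model 1, $\Sigma=\operatorname{diag}(1,tI_m)$ and $\Sigma_{XY}=e_0+tv$, and the claims follow.

In model 2, $\Sigma_{XY}=e_0$ and
$$\Sigma e_0=(1+EV^2)e_0-tv,\qquad\Sigma v=-t\|v\|^2e_0+tv .$$
This gives the formula for $f$. The bounds on $c_0$ follow from $t\|v\|^2\le EV^2\le9$.

On the invariant plane $\operatorname{span}(e_0,v)$, the operator $\Sigma$ has determinant $t/c_0\ge t$ and trace at most $11$. Its eigenvalues there satisfy $\lambda_+\ge1$ and $t/11\le\lambda_-\le t$. Let $g$ be a unit eigenvector for $\lambda_-$. Since $e_0=\Sigma f$,
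$$\langle f,g\rangle=c_0\{\lambda_-\langle f,g\rangle+\langle v,g\rangle\}.$$
Hence $|\langle f,g\rangle|\le2t^\beta$, and $\|\Sigma^{-\beta}f\|\le2+2\cdot11^\beta$. ∎

**PROOF OF THEOREM 3.** We construct families indexed by $\omega\in\{-1,1\}^m$ in which $f_\omega=f_*+h\sum_j\omega_jg_j$, with orthonormal $g_j$. In each family, $\langle f_\omega,e_0\rangle$ and $\|f_\omega\|$ do not depend on $\omega$ and are bounded away from zero and infinity. Applying an estimator of $M$, or of its range projection, to $e_0$ and rescaling gives an estimator of $f_\omega$. Its error is at most a constant times the original error. So it suffices to consider estimators $\check f$ of $f_\omega$.

We use Assouad's argument [see Tsybakov (2009), Chapter 2]. Suppose that the laws of the observed sample are within total variation distance $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Under the uniform prior, any estimator gets at least $m/4$ signs wrong on average. It therefore gets at least $m/8$ signs wrong with probability at least $1/7$. Consequently,

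$$\max_\omega P_\omega\big(\|\check f-f_\omega\|\ge h\sqrt{m/8}\big)\ge1/7.\tag{17}$$

We obtain the terms of (7) one at a time, which suffices because each rate is at most three times its largest term. Below, $B$ is a Bernoulli variable with mean $w$, independent of the symmetric signs, and $a=w^{-1/(2p)}$. Thus $\|aB\|_{2p}=1$ and $wa^2=w^{1/p'}$. Steps 2 and 3 hide the parameter in a rare event, as is done for heavy-tailed means by Devroye et al. (2016).

*Step 1: noise concentrated at high-leverage points.* Let $r\in\{q,\bar q\}$, $\theta=p'/r$ and $D=2\beta+1+\nu(r)$, and suppose $D\ge p'$. Put $t=n^{-1/D}$. Let $m=\lfloor t^{-s}\rfloor$ if $\theta\le1$, and $m=1$ otherwise. Set
$$w=(mt)^{p'}\le1,\qquad\sigma=w^{-1/(2r)},\qquad u=\frac{t^\beta}{5\sqrt m},\qquad\gamma=\frac{ua}\sigma .$$
Then
$$\frac{nw}m\ge nt^{p'}\ge1,\qquad\frac{nw}m\gamma^2=\frac1{25}\,nt^{1+2\beta+\theta}m^{\theta-1}\le\frac2{25}.$$
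In particular, $\gamma^2\le2/25$.

Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $(B,\xi)$. Let $\eta\in\{-1,1\}$ have conditional mean $\gamma\omega_J$ given $(B,\xi,J)$. Define
$$Z=aB\xi e_J,\qquad V=\sigma B\xi\eta .$$
Then $\operatorname{cov}(Z)=tI_m$, $\|V\|_{2r}=1$, and $E(V\mid Z)=\langle v,Z\rangle$ with $v=u\sum_j\omega_je_j$.

Changing $\omega_j$ changes the law of $(Z,V)$ only on the event $\{B=1,J=j\}$. Bounding the Kullback–Leibler divergence on that event by the $\chi^2$ divergence, we find that the divergence between the samples is at most
$$\frac{nw}m\cdot\frac{4\gamma^2}{1-\gamma^2}\le\frac8{23}<\frac12 .$$
Pinsker's inequality and (17) now give a lower bound of order $t^\beta=n^{-\beta/D}$.

Take $r=q$ and model 1 of Lemma 3. The family lies in $\mathcal P_2$, and we obtain the first term of $\rho_{2n}$ when $D\ge p'$. When $D<p'$, that term is smaller than the second one and is not needed.

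Next let $r=\bar q$ and $p'/\bar q\le1$, so that $D\ge p'$ by (11). Use model 1 if $q\le p$ and model 2 otherwise. This gives the first term of $\rho_{1n}$ in this case.

*Step 2: the first term of $\rho_{1n}$ when $p'/\bar q>1$.* Let $m=1$, $w=1/(2n)$, $\sigma=w^{-1/(2\bar q)}$ and $t=w^{\zeta/(1+\beta)}$. By (11), $wa^2\le t$. Define
$$Z=\{(t-wa^2)^{1/2}\xi_1+aB\xi\}e_1,\qquad V=\omega\sigma B\xi .$$
Since $wa\sigma=w^\zeta=t^{1+\beta}$, we have $v=\omega t^\beta e_1$. Use model 1 if $q\le p$ and model 2 otherwise. The two samples coincide unless some $B_i=1$, an event of probability at most $1/2$. So (17) gives the order $t^\beta\asymp n^{-\zeta\beta/(1+\beta)}$.

*Step 3: the second term of $\rho_{2n}$.* Let $w=1/(2n)$, $t=w^{1/p'}$ and $z=e_0+e_1+\omega e_2$. Put
$$X=\xi_0e_0+2\xi_1e_1+aB\xi z,\qquad\text{so that}\qquad\Sigma=\operatorname{diag}(1,4,0)+t\,z\otimes z .$$
This matrix has determinant $4t$, and its two largest eigenvalues lie in $[1,7]$. Its smallest eigenvalue $\lambda$ lies in $[4t/49,t]$ and does not depend on $\omega$. A corresponding eigenvector, of norm at least one, is
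$$g=\frac\lambda{1-\lambda}e_0+\frac\lambda{4-\lambda}e_1-\omega e_2 .$$
Define
$$u=\frac{3\lambda}{4(1-\lambda)}+t^\beta,\qquad f_\omega=e_0-(1+u)e_1+\omega ue_2,\qquad Y=\langle f_\omega,X\rangle .$$
A direct calculation gives $\langle f_\omega,g\rangle=-4t^\beta/(4-\lambda)$. So for large $n$, $\|\Sigma^{-\beta}f_\omega\|$ is bounded by a constant depending only on $\beta$.

Also $\langle f_\omega,z\rangle=0$, so $Y=\xi_0-2(1+u)\xi_1$ is bounded and does not involve $\omega$. Since $U=0$ and $\Sigma$ has rank three, both laws belong to $\mathcal P_2$. The samples coincide unless some $B_i=1$. Hence (17) gives the order $u\asymp n^{-(\beta\wedge1)/p'}$.

*Step 4: reconstruction error.* Let $\delta>0$, and use model 1 with $m=1$.

For $\mathcal P_2$, take $t=\delta^{2/(2\beta+1)}/2$ and
$$Z=t^{1/2}\xi e_1,\qquad V=\omega t^{\beta+1/2}\xi,\qquad\tilde X=X,\qquad\tilde Y=\xi_0 .$$
For $\mathcal P_1$, take $t=\delta^{1/(1+\beta)}/2$, $V=\xi$, $\tilde Y=Y$ and
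$$Z=\{(t-t^{2+2\beta})^{1/2}\xi_1+\omega t^{1+\beta}\xi\}e_1,\qquad\tilde X=X-\omega t^{1+\beta}\xi e_1 .$$
In both cases all the variables are bounded, Assumption 4 holds, and $v=\omega t^\beta e_1$. In the first case $U=0$. The observations do not depend on $\omega$, so (17) gives the order $t^\beta$. This is the last term of the respective rate. ∎

**PROOF OF THEOREM 4.** Let $\theta=p'/q>1$, $D=2\beta+1+\theta$ and $\zeta_0=1-1/(2p)-1/(2q)<1/2$. Note that $p$ and $q$ are finite. Since $2\zeta_0=1-(\theta-1)/p'$ and $D>p'$,
$$2\zeta_0D<D-(\theta-1)=2(1+\beta).$$
Thus

$$\frac{\zeta_0}{1+\beta}<\frac1D<\frac1{p'}.\tag{18}$$

Together with the inequality $\zeta_0\le1/p'$ for $q\le p$, this proves the last sentence of the theorem.

Let $t=n^{-\zeta_0/(1+\beta)}$, $a=n^{1/(2p)}$ and $\sigma=n^{1/(2q)}$. Then $a\sigma/n=t^{1+\beta}$, and $a^2/n=o(t)$ by (18). Hence $t^\beta a=\sigma a^2/(nt)\le\sigma$.

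Let $B$ be Bernoulli with mean $1/n$, and let $\eta$ be a further independent symmetric sign. Use model 1 of Lemma 3 with
$$Z=(t^{1/2}\xi_1+aB\xi)e_1,\qquad V=t^\beta\langle e_1,Z\rangle+\sigma B\xi\eta .$$
Here $\|V\|_{2q}\le3$, and the lemma applies with $t+a^2/n$ in place of $t$. The law belongs to $\mathcal P_2$, with $f=e_0+t^\beta e_1$ and $U=\sigma B\xi\eta$.

Condition on the event that exactly one observation $i$ has $B=1$, and that this observation has $\eta=-1$. The probability of this event tends to $1/(2e)>1/6$. Since $a\to\infty$,
$$\hat\Sigma_{XY}-\hat\Sigma f=n^{-1}(X_i-\bar X)U_i=-t^{1+\beta}\{e_1+o(1)\}.$$
In the basis $(e_0,e_1)$, the entries of $\hat\Sigma$ satisfy
$$\hat\Sigma_{00}=1+o_P(1),\qquad\hat\Sigma_{11}=t\{1+o_P(1)\},\qquad\hat\Sigma_{01}=O_P\{(t/n)^{1/2}\}.$$
So $t\hat\Sigma^{-1}\to e_1\otimes e_1$ in probability, and $\hat\Sigma^{-1}\hat\Sigma_{XY}=e_0+o_P(t^\beta)$.

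Put $\chi(x)=xg(x)\in[0,1]$. The off-diagonal entry of $\chi(\hat\Sigma)$ is, in absolute value, at most $|\hat\Sigma_{01}|$ divided by the gap between the two eigenvalues of $\hat\Sigma$. It is therefore $O_P(n^{-1/2})=o_P(t^\beta)$, uniformly in $g$.

Consequently $g(\hat\Sigma)\hat\Sigma_{XY}=\chi(\hat\Sigma)\hat\Sigma^{-1}\hat\Sigma_{XY}$ has norm $O_P(1)$ and $e_1$-coordinate $o_P(t^\beta)$, uniformly in $g$. Thus $\sup_g|\langle e_1,\hat M_ge_0\rangle|=o_P(t^\beta)$, whereas $\langle e_1,Me_0\rangle=t^\beta$. ∎

**PROOF OF THEOREM 5.** The decomposition (13) and the inequalities in (14) and (15) hold at every grid point. By (15), Markov's inequality and a union bound, the conditional probability that
$$\|T_U(\varepsilon)\|>(\log n)\{|\ell(\varepsilon)|_{q'}/(n\varepsilon)\}^{1/2}$$
at some grid point is at most $2|\sigma^2|_q(1+\log_2n)/\log^2n=o_P(1)$. Also, $2n^{-1}\sum_i\|N_i\|^2\le\delta^2\log^2n$ with probability tending to one.

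Hence, with probability tending to one, every grid point satisfies
$$\|\hat R_2(\varepsilon)-R\|\le b(\varepsilon)+\operatorname{pen}(\varepsilon),\qquad b(\varepsilon)=2L(C\varepsilon^\beta+B_n).$$
Since $b$ is increasing, $G(\varepsilon)\le2b(\varepsilon)$ on this event. By the definitions of $G$ and $\hat\varepsilon$,
$$\|\hat R_2(\hat\varepsilon)-\hat R_2(\varepsilon)\|\le G(\hat\varepsilon)+G(\varepsilon)+\operatorname{pen}(\hat\varepsilon)+\operatorname{pen}(\varepsilon)\le2G(\varepsilon)+2\operatorname{pen}(\varepsilon).$$
So $\|\hat R_2(\hat\varepsilon)-R\|\le5b(\varepsilon)+3\operatorname{pen}(\varepsilon)$ for every grid point $\varepsilon$. Choose one in $[\varepsilon_{2n},2\varepsilon_{2n}]$, and apply Lemma 2 and (16). ∎
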